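# A Short Proof of the Generalization Bounds for Multi-Modal Metric Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lei and Ying bounded the generalization error of regularized multi-modal metric learning by a Rademacher complexity, and estimated this complexity for classes controlled by a strongly convex function. We give short, self-contained proofs of both theorems. One conditional expectation identity replaces the reduction of U-statistics and the symmetrization argument. A monotonicity property of one maximizer replaces the induction behind the contraction inequality. A telescoping sum replaces Fenchel duality. No hypothesis is added and no constant is lost.

## 1 Introduction

In multi-modal metric learning, an object is described by several feature vectors, and one Mahalanobis matrix is learned for each of them. The training loss is an average over all pairs of examples, so its terms are dependent. The regularizer may be the square of any matrix norm. A generalization analysis has to handle both features.

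Cao, Guo and Ying [2] gave such an analysis for one modality. Lei and Ying [10] extended it to several modalities through two main results. Their Theorem 3 bounds the generalization error by a Rademacher complexity. It relies on Hoeffding's reduction of U-statistics to independent blocks [6, 3], symmetrization [5], the contraction inequality of Ledoux and Talagrand [9], and McDiarmid's inequality [11]. The simplest earlier proof of contraction that we know is the coordinatewise induction of Meir and Zhang [12], see also [13, Appendix A]. Their Theorem 5 estimates the complexity by quoting Kakade, Sridharan and Tewari [8]. Kakade, Shalev-Shwartz and Tewari [7] gave a streamlined proof of that estimate, based on the duality between strong convexity and strong smoothness.

We prove both theorems from the definitions, using three observations.

1. Pair the examples at random, give each pair a random sign, and redraw the pairs with positive sign. The generalization error is then *exactly* a conditional expectation of a Rademacher sum.
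2. Raising one sign cannot lower the corresponding coordinate of the maximizer of that sum. Hence the hinge loss can be removed from all terms at once.
3. Strong convexity directly limits how far a random matrix can move as the signs are revealed one by one.

The resulting inequalities are known up to constants, and our contribution is the argument. We have not seen the first two observations used in this form. The random pairing is Hoeffding's, and sign-driven choices between independent copies are familiar from decoupling [4]. The second observation applies the usual exchange argument of monotone comparative statics [15]. The third is Pisier's martingale argument for uniformly convex spaces [14], applied to a strongly convex function. The bound on the offset and the concentration step are standard, and we include their proofs.

Section 2 states the learning problem, and Section 3 proves the two theorems. Section 4 treats the specific regularizers of [10] and is not needed for the main results. Section 5 compares the proofs with the earlier ones, and Section 6 concludes.

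**Notations.** Throughout, $n\ge2$ and $k=\lfloor n/2\rfloor$. The vector $\sigma=(\sigma_1,\dots,\sigma_k)$ consists of independent uniform signs, and $\mathbb E_\sigma$ averages over it alone. We write $[t]_+=\max(t,0)$ and $\langle A,M\rangle=\mathrm{Tr}(A^\top M)$. The dual of a norm $\|\cdot\|$ is $\|\cdot\|_*$. A matrix $M\in\mathbb R^{d\times(md)}$ is viewed as a row $(M^1,\dots,M^m)$ of $d\times d$ blocks, and $\mathbb S^{d\times(md)}$ is the subspace in which every block is symmetric.

## 2 Formulation of the learning problem

An input $x=(x^1,\dots,x^m)\in\mathcal X\subset(\mathbb R^d)^m$ carries a label $y\in\{0,1\}$. The sample $\boldsymbol z=(z_1,\dots,z_n)$, with $z_i=(x_i,y_i)$, is drawn i.i.d. from a distribution $\rho$. Put
$$A(x,x')=\big((x^l-x'^l)(x^l-x'^l)^\top\big)_{l=1}^m,\qquad d_M(x,x')=\langle A(x,x'),M\rangle .$$
For a pair of examples $w=((x,y),(x',y'))$, write $d_M(w)=d_M(x,x')$. Let $\tau(w)=1$ if $y=y'$ and $\tau(w)=-1$ otherwise. The loss of a matrix $M$ with offset $b$ is
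$$\Phi_{M,b}(w)=[1+\tau(w)(d_M(w)-b)]_+ ,$$
and its expected and empirical risks are
$$\mathcal E(M,b)=\mathbb E_{w\sim\rho\otimes\rho}\,\Phi_{M,b}(w),\qquad \mathcal E_{\boldsymbol z}(M,b)=\frac1{n(n-1)}\sum_{i\ne j}\Phi_{M,b}(z_i,z_j).$$
Given $\lambda>0$ and any norm on $\mathbb R^{d\times(md)}$, the algorithm returns
$$(M_{\boldsymbol z},b_{\boldsymbol z})\in\arg\min_{M\in\mathbb S^{d\times(md)},\,b\in\mathbb R}\big[\mathcal E_{\boldsymbol z}(M,b)+\lambda\|M\|^2\big].\tag{1}$$
We assume that $X_*=\sup_{x,x'\in\mathcal X}\|A(x,x')\|_*$ is finite, since the bounds are vacuous otherwise.

## 3 Generalization and complexity bounds

We first confine the solution to a compact set, as in [2, 10]. Let
$$B=1+X_*/\sqrt\lambda,\qquad \mathcal M_\lambda=\{M\in\mathbb S^{d\times(md)}:\|M\|\le\lambda^{-1/2}\},\qquad \mathcal F=\mathcal M_\lambda\times[-B,B].$$
On $\mathcal F$ we have $|d_M|\le B-1$ and $0\le\Phi_{M,b}\le2B$. The maxima over $\mathcal F$ below are measurable, since by continuity they equal suprema over a countable dense subset.

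**Lemma 1.** *If the sample contains a pair with equal labels and a pair with different labels, then every minimizer in (1) belongs to $\mathcal F$.*

*Proof.* Comparison with $(0,0)$ gives $\lambda\|M_{\boldsymbol z}\|^2\le1$. Keep $M_{\boldsymbol z}$ fixed. For $b\ge B$, pairs with equal labels have zero loss, while the loss of the other pairs strictly increases with $b$. Hence $b_{\boldsymbol z}\le B$. Exchanging the two kinds of pairs gives $b_{\boldsymbol z}\ge-B$. □

The hypothesis of Lemma 1 is a standing assumption in [10]. If it fails, all pairs have the same value of $\tau$, and $(0,\tau)\in\mathcal F$ is a minimizer with objective value zero. We select this minimizer in that case.

**Definition 1** ([10]). For a nonempty class $\mathcal M\subset\mathbb R^{d\times(md)}$ and signs independent of the sample, the Rademacher complexity is
$$R_n(\mathcal M)=\frac1k\,\mathbb E\sup_{M\in\mathcal M}\sum_{i=1}^k\sigma_i\,d_M(x_i,x_{k+i}).$$

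The next lemma is the monotone case of the contraction inequality. This is the only case we need, and it requires no induction.

**Lemma 2.** *Let $T\subset\mathbb R^k$ be nonempty and compact, and let $\phi:\mathbb R\to\mathbb R$ be nondecreasing and $1$-Lipschitz. Then*
$$\mathbb E_\sigma\max_{t\in T}\sum_i\sigma_i\phi(t_i)\le\mathbb E_\sigma\max_{t\in T}\sum_i\sigma_it_i .$$

*Proof.* Let $t(\sigma)\in T$ maximize $\sum_j\sigma_j\phi(t_j)$, breaking ties by maximizing $\sum_j\sigma_jt_j$. In other words, it maximizes $\sum_j\sigma_j(\phi(t_j),t_j)\in\mathbb R^2$ in the lexicographic order $\succeq$, which is compatible with addition.

Fix all signs except $\sigma_i$, and let $t^\pm$ be the maximizers for $\sigma_i=\pm1$. Each does at least as well as the other for its own sign vector. When these two inequalities are added, the terms with $j\ne i$ cancel, leaving
$$(\phi(t_i^+),t_i^+)\succeq(\phi(t_i^-),t_i^-).$$
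Since $\phi$ is nondecreasing, this forces $t_i^+\ge t_i^-$. Therefore $\phi(t_i^+)-\phi(t_i^-)\le t_i^+-t_i^-$. Averaging over the other signs gives
$$\mathbb E_\sigma\,\sigma_i\phi(t_i(\sigma))\le\mathbb E_\sigma\,\sigma_it_i(\sigma).$$
Now sum over $i$ and use $t(\sigma)\in T$. □

We can now prove Theorem 3 of [10]. The statement there has $2\sqrt{\log(1/\delta)}$ where (2) has $\sqrt{\log(1/\delta)}$.

**Theorem 3.** *Let $0<\delta<1$. With probability at least $1-\delta$, every $(M,b)\in\mathcal F$, and in particular $(M_{\boldsymbol z},b_{\boldsymbol z})$, satisfies*
$$\mathcal E(M,b)-\mathcal E_{\boldsymbol z}(M,b)\le2R_n(\mathcal M_\lambda)+2\big(1+X_*/\sqrt\lambda\big)\frac{1+\sqrt{\log(1/\delta)}}{\sqrt{\lfloor n/2\rfloor}}.\tag{2}$$

*Proof.* Let $G=\max_{\mathcal F}(\mathcal E-\mathcal E_{\boldsymbol z})$. Draw the signs $\sigma$ and a uniform permutation $\pi$ of $\{1,\dots,n\}$, independently of each other and of $\boldsymbol z$. For $i\le k$, set
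$$w_i=\begin{cases}(z_{\pi(i)},z_{\pi(k+i)})&\text{if }\sigma_i=-1,\\ \text{a fresh independent draw from }\rho\otimes\rho&\text{if }\sigma_i=+1.\end{cases}$$
Given $\boldsymbol z$, the two cases are equally likely, and their mean losses are $\mathcal E_{\boldsymbol z}$ and $\mathcal E$. Thus
$$\mathcal E(M,b)-\mathcal E_{\boldsymbol z}(M,b)=\mathbb E\Big[\frac2k\sum_i\sigma_i\Phi_{M,b}(w_i)\,\Big|\,\boldsymbol z\Big].\tag{3}$$
Given $(\sigma,\pi)$ instead, the $w_i$ are i.i.d. with law $\rho\otimes\rho$, because no example is used twice. So $w=(w_1,\dots,w_k)$ has this product law and is independent of $\sigma$.

Maximize (3) over $\mathcal F$ and move the maximum inside the expectation. Then, for fixed $w$, apply Lemma 2 with $\phi(t)=[1+t]_+$ and $t_i=\tau(w_i)(d_M(w_i)-b)$. The products $\sigma_i\tau(w_i)$ are again independent uniform signs, so
$$\begin{aligned}\mathbb EG&\le\frac2k\,\mathbb E\max_{\mathcal F}\sum_i\sigma_i\Phi_{M,b}(w_i)\le\frac2k\,\mathbb E\max_{\mathcal F}\sum_i\sigma_i\big(d_M(w_i)-b\big)\\&=2R_n(\mathcal M_\lambda)+\frac{2B}k\,\mathbb E\Big|\sum_i\sigma_i\Big|\le2R_n(\mathcal M_\lambda)+\frac{2B}{\sqrt k}.\end{aligned}\tag{4}$$

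We finish with the bounded differences argument [11]. One example enters a fraction $2/n$ of the pairs, so changing it changes $G$ by at most $c=4B/n$. Given $z_1,\dots,z_{j-1}$, the increment
$$\mathbb E[G\mid z_1,\dots,z_j]-\mathbb E[G\mid z_1,\dots,z_{j-1}]$$
therefore has mean zero and lies in an interval of length $c$. Its conditional log moment generating function $h$ satisfies $h(0)=h'(0)=0$. Also $h''\le c^2/4$, since $h''$ is the variance of a distribution on that interval. Hence $h(\eta)\le c^2\eta^2/8$, and successive conditioning gives
$$\mathbb Ee^{\eta(G-\mathbb EG)}\le e^{nc^2\eta^2/8}\le e^{B^2\eta^2/k}.$$
By Markov's inequality with $\eta=\sqrt{k\log(1/\delta)}/B$, the event $G-\mathbb EG>2B\sqrt{\log(1/\delta)/k}$ has probability at most $\delta$. Together with (4), this proves (2). □

We turn to Theorem 5 of [10]. It assumes that the Fenchel conjugate of a function $F$ satisfies $F^*(0)=0$, which means $\inf F=0$. We need only $F\ge0$.

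**Definition 2.** Let $\beta>0$. A function $F$ is $\beta$-strongly convex with respect to $\|\cdot\|$ if, for all $M,N$ and $0<\alpha<1$,
$$F(\alpha M+(1-\alpha)N)\le\alpha F(M)+(1-\alpha)F(N)-\tfrac\beta2\alpha(1-\alpha)\|M-N\|^2 .$$

**Theorem 4.** *Let $F\ge0$ be $\beta$-strongly convex with respect to $\|\cdot\|$ on $\mathbb R^{d\times(md)}$. If $F\le f_{\max}$ on $\mathcal M$, then*
$$R_n(\mathcal M)\le X_*\sqrt{\frac{2f_{\max}}{\beta\lfloor n/2\rfloor}} .$$

*Proof.* Fix the sample and put $A_i=A(x_i,x_{k+i})$. Take any map $\sigma\mapsto M(\sigma)\in\mathcal M$, and let $W_i=\mathbb E_\sigma[M(\sigma)\mid\sigma_1,\dots,\sigma_i]$. Then $W_i=W_{i-1}+\sigma_iD_i$, where $D_i$ depends only on $\sigma_1,\dots,\sigma_{i-1}$. Strong convexity at the midpoint of $W_{i-1}\pm D_i$ gives
$$\tfrac\beta2\,\mathbb E_\sigma\|D_i\|^2\le\mathbb E_\sigma F(W_i)-\mathbb E_\sigma F(W_{i-1}).$$
The right-hand sides sum to $\mathbb E_\sigma F(M(\sigma))-F(W_0)\le f_{\max}$. Moreover, $\mathbb E_\sigma\sigma_iM(\sigma)=\mathbb E_\sigma\sigma_iW_i=\mathbb E_\sigma D_i$. By the Cauchy–Schwarz inequality,
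$$\mathbb E_\sigma\sum_i\sigma_i\langle A_i,M(\sigma)\rangle=\sum_i\mathbb E_\sigma\langle A_i,D_i\rangle\le X_*\Big(k\sum_i\mathbb E_\sigma\|D_i\|^2\Big)^{1/2}\le X_*\sqrt{\frac{2kf_{\max}}\beta}.$$
Take the supremum over the choice of $M(\sigma)$ for each of the $2^k$ sign vectors, divide by $k$, and average over the sample. □

## 4 Estimating complexities for group norms

The applications in [10] require strong convexity of squared group norms. This is obtained there from a composition theorem for smooth norms [7] and from the smoothness of Schatten norms, which goes back to [1]. Both can be avoided by extending the scalar moment method of [2] to several modalities.

Let $\|M\|_{(r,r),p}$ be the $\ell_p$-norm of the vector of entrywise $\ell_r$-norms of the blocks $M^l$. Define $\|M\|_{S(r),p}$ in the same way from the Schatten $r$-norms of the blocks. Denote the corresponding balls of radius $\Lambda$ by $\mathcal M_{(r,r),p}$ and $\mathcal M_{S(r),p}$, and put
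$$X_{s,q}=\sup_{x,x'\in\mathcal X}\big\|(\|x^l-x'^l\|_s)_{l=1}^m\big\|_q .$$

### 4.1 A moment bound

We recall a classical inequality, with its proof by discrete integration by parts.

**Lemma 5** (Khintchine). *For $u\ge2$ and real $a_i$, the sum $S=\sum_ia_i\sigma_i$ satisfies $\|S\|_{L^u}^2\le(u-1)\sum_ia_i^2$.*

*Proof.* The case $u=2$ is an identity, so let $u>2$. Put $S_i=S-a_i\sigma_i$, and let $U$ be uniform on $[-1,1]$ and independent of $\sigma$. Averaging over $\sigma_i$ and using the fundamental theorem of calculus,
$$\mathbb E|S|^u=\sum_ia_i\,\mathbb E\big[\sigma_iS|S|^{u-2}\big]=(u-1)\sum_ia_i^2\,\mathbb E|S_i+Ua_i|^{u-2}.$$
The function $t\mapsto\mathbb E|S_i+ta_i|^u$ is even and convex, so it is at most $\mathbb E|S|^u$ on $[-1,1]$. By Hölder's inequality, each expectation in the last sum is at most $\|S\|_{L^u}^{u-2}$. The claim follows. □

**Proposition 6.** *Let $r,p\in(1,2]$ have dual exponents $s,q$. Then*
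$$R_n(\mathcal M_{(r,r),p})\le\Lambda X_{s,2q}^2\sqrt{\frac{\max(s,q)-1}{k}} .$$

*Proof.* Fix the sample. Let $A_i=A(x_i,x_{k+i})$, $S=\sum_i\sigma_iA_i$ and $u=\max(s,q)$. Let $V$ be the sum of the entrywise squares of the $A_i$. For a random vector $\xi$ and $1\le v\le u$, the triangle inequality in $L^{u/v}$ gives
$$\big\|\,\|\xi\|_v\big\|_{L^u}\le\big\|(\|\xi_j\|_{L^u})_j\big\|_v.$$
Use this across the blocks and then within each block, and apply Lemma 5 to every entry of $S$. We obtain
$$\big(\mathbb E_\sigma\|S\|_{(s,s),q}\big)^2\le(u-1)\|V\|_{(s/2,s/2),q/2}\le(u-1)\sum_i\|A_i\|_{(s,s),q}^2 .$$
The last step is the triangle inequality, valid since $s,q\ge2$. The entrywise $\ell_s$-norm of $aa^\top$ is $\|a\|_s^2$, so $\|A_i\|_{(s,s),q}\le X_{s,2q}^2$. Finally, Hölder's inequality gives $\langle S,M\rangle\le\Lambda\|S\|_{(s,s),q}$ on $\mathcal M_{(r,r),p}$. □

### 4.2 Specific regularizers

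Put $L(t)=\max(2,\log t)$, so that $t^{1/L(t)}\le e$ for $t\ge1$.

**Corollary 1.** *Each class in Table 1 satisfies $R_n\le C\Lambda/\sqrt k$, where $s,q$ are the dual exponents of $r,p$.*

| class | $C$ | example in [10] |
|---|---|---|
| $\mathcal M_{(2,2),2}$ | $X_{2,4}^2$ | 6 |
| $\mathcal M_{(r,r),1}$, $1<r\le2$ | $eX_{s,\infty}^2\sqrt{\max(s,L(m))-1}$ | 4 |
| $\mathcal M_{(1,1),1}$ | $eX_{\infty,\infty}^2\sqrt{L(md^2)-1}$ | 3 |
| $\mathcal M_{S(r),p}$, $1\le r\le2$, $1<p\le2$ | $X_{2,2q}^2\sqrt{q-1}$ | 5 |
| $\mathcal M_{S(r),1}$, $1\le r\le2$ | $eX_{2,\infty}^2\sqrt{L(m)-1}$ | 1, 2 |

Table 1: Constants in the complexity bounds.

*Proof.* The first row is Proposition 6. For the others, note that increasing an exponent enlarges the ball. For the second row, take $q=L(m)$ and use $X_{s,2q}^2\le m^{1/q}X_{s,\infty}^2$. For the third, take $s=q=L(md^2)$ and use $X_{q,2q}^2\le(md^2)^{1/q}X_{\infty,\infty}^2$. For $r\le2$, the Schatten $r$-norm dominates the Frobenius norm, so $\mathcal M_{S(r),p}\subset\mathcal M_{(2,2),p}$. The last two rows then follow from Proposition 6 and the second row. □

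**Remark 1.** In [10], the logarithms are assumed to be at least $2$, and Example 5 rests on a corollary with $r,p\in(1,2]$. In these ranges, Table 1 matches or improves Examples 1–5. In particular, the trace norm bound has no $\log d$ term.

**Remark 2.** Example 6 of [10] is stated without proof and has $n$ in place of $k$. That version needs correcting. Take $m=1$, $n=2$, and $x$ uniform on the set $\mathcal X$ of standard basis vectors of $\mathbb R^4$. Then $R_2(\mathcal M_{(2,2),2})=\Lambda\,\mathbb E\|x_1-x_2\|_2^2=3\Lambda/2$, whereas $\Lambda X_{2,4}^2/\sqrt n=\sqrt2\,\Lambda$.

## 5 Discussions

**Comparison for the generalization bound.** To reach a Rademacher sum, the proof in [2, 10] passes to independent blocks, introduces a ghost sample, exchanges the two samples at random, and splits the resulting supremum in two. Identity (3) reaches the same sum with no intermediate process.

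The inductive proof of contraction [12, 13] then passes through a chain of hybrid objectives. In each, the loss has been removed from some coordinates, and a new pair of maximizers is compared. Lemma 2 uses one maximizer $t(\sigma)$ for all coordinates and compares the sums term by term. It requires monotonicity, which costs nothing here because the label sign can be put inside the argument of the hinge.

The concentration step is unchanged. The smaller constant in (2) comes only from using bounded differences with its usual sharp constant, as in [2].

**Comparison for the complexity bound.** The proof in [7] first shows that $F^*$ is differentiable and strongly smooth. It then applies the Fenchel–Young inequality, expands $F^*$ along scaled partial sums, and optimizes the scale. The proof of Theorem 4 uses only the midpoint case of Definition 2 and the Cauchy–Schwarz inequality. It involves no conjugate, gradient or free parameter.

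**Similarity learning and weighted distances.** Section 3 uses nothing about $A(x,x')$ except measurability and the bound $X_*$. Multiplying its blocks by fixed weights gives the weighted distances of [10, Section 5]. Replacing it by $-(x^l(x'^l)^\top)_{l=1}^m$, and $b$ by $-b$, gives the similarity loss considered there. Theorems 3 and 4 therefore hold in both settings.

## 6 Conclusions

Both main theorems of Lei and Ying follow from one resampling identity and two short computations of how a parameter correlates with a single sign. The bounds for specific regularizers need only a scalar moment inequality. It would be interesting to know whether the contraction inequality for non-monotone Lipschitz functions has an equally short proof without induction.
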